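\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf e}
\newcommand{\rme}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\bB}{\mathbf B}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\fm}{\mathfrak m}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lip}{\operatorname{Lip}}

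\begin{document}

\title[EM scheme for piecewise stable OU processes without abandonment]
{Exact convergence rate of the Euler--Maruyama scheme for piecewise $\alpha$-stable Ornstein--Uhlenbeck processes without abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jin, Pang, Wang and Xu proved that the Euler--Maruyama (EM) scheme with suitable decreasing steps $\eta_n$ approximates the ergodic measure of a piecewise $\alpha$-stable Ornstein--Uhlenbeck (OU) process at the Wasserstein-1 rate $\eta_n^{1/\alpha}$, provided that waiting customers abandon the queue. We treat the models without abandonment. We assume $1<\alpha<2$, positive spare capacity, and a sign condition on the service matrix that holds for multiclass and phase-type queues. The Wasserstein-1 error is then infinite, and we determine the exact asymptotics of the total variation error for polynomial steps and for decreasing square summable steps. Its order is $\eta_n+t_n^{1-\alpha}$, where $t_n=\eta_1+\dots+\eta_n$. The rate $n^{-(\alpha-1)/\alpha}$ is attained, and no vanishing step sequence improves it. We also find the exact tail of the stationary workload and the exact mixing rate of the process. Under the hypotheses of Jin, Pang, Wang and Xu, our method gives an exponent strictly larger than $1/\alpha$, in both Wasserstein-1 and total variation distance.
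\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We study the following heavy-traffic limit of many-server queues:
\begin{equation}\label{e:SDE}
\mathrm dX_t=g(X_t)\dd t+\sigma\dd Z_t,\qquad
g(x)=\ell-M\big(x-(\one'x)^+v\big)-(\one'x)^+\Gamma v .
\end{equation}
Here $\one=(1,\dots,1)'\in\R^d$, $\ell\in\R^d$, and $v$ is a probability vector. The service matrix $M$ is a non-singular M-matrix, the abandonment matrix $\Gamma$ is diagonal and nonnegative, and $\sigma$ is invertible. Three kinds of noise are allowed:
\begin{itemize}
\item[(i)] $\alpha=2$ and $Z$ is a standard Brownian motion;
\item[(ii)] $\alpha\in(1,2)$ and the coordinates of $Z$ are independent symmetric stable processes with L\'evy measure $c_\alpha|z|^{-1-\alpha}\dd z$;
\item[(iii)] $\alpha\in(1,2)$ and $Z$ is a rotationally symmetric $\alpha$-stable process.
\end{itemize}
Put $b=(M-\Gamma)v$ and $A=M-b\one'$. Then $g(x)=\ell-Mx+(\one'x)^+b$, and the two linear pieces of $g$ have matrices $-M$ and $-A$.

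\begin{assumption}\label{a:model}
The model satisfies {\rm(H1)} or {\rm(H2)}.
\begin{itemize}
\item[(H1)] There are $\theta>0$ and a positive definite $\bQ$ such that $M'\bQ+\bQ M-2\theta\bQ$ and $A'\bQ+\bQ A-2\theta\bQ$ are positive semidefinite.
\item[(H2)] $\Gamma v=0$, the spare capacity $\varrho=-\one'M^{-1}\ell$ is positive, and either $Mv\ge0$ or $M'\one\ge0$ entrywise.
\end{itemize}
\end{assumption}

The models of Jin, Pang, Wang and Xu \cite{JPWX} have $\Gamma v\ne0$, and either $Mv\ge\Gamma v$ or $M$ diagonal. They satisfy (H1) by \cite[Lemma 2.1]{JPWX}, which is taken from \cite{APS}. The constant $\theta$ of \cite{JPWX} is admissible once $\bQ$ is scaled to have largest eigenvalue one. Condition (H2) is the case without abandonment. Its sign condition holds for multiclass queues, where $M$ is diagonal, and for phase-type service, where $M'\one\ge0$. For these queues $\varrho>0$ is necessary for positive recurrence \cite[Theorem 3.3]{APS}.

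In both cases $X$ has a unique invariant probability measure $\mu$ (Lemma \ref{l:mix}). We approximate it by the EM scheme
\begin{equation}\label{e:EM}
Y_{n+1}=Y_n+\eta_{n+1}g(Y_n)+\sigma(Z_{t_{n+1}}-Z_{t_n}),\qquad Y_0=x,\qquad t_n=\sum_{k=1}^n\eta_k .
\end{equation}

\subsection{Related works}

{\it Ergodicity of piecewise OU processes.}
Dieker and Gao \cite{DG} used common quadratic Lyapunov functions to prove positive recurrence for Brownian noise. Arapostathis, Pang and Sandri\'c \cite{APS} treated L\'evy noise. For $\Gamma v=0$, $M'\one\ge0$ and $\alpha<2$, they showed that $X_t$ converges in total variation at the rate $t^{1-\alpha}$, up to an arbitrarily small loss in the exponent. For reflected random walks and L\'evy processes on the half-line, exact heavy-tail asymptotics of the stationary law are classical \cite{Ver,Asm}.

{\it EM scheme for ergodic measures.}
The closest result is the main theorem of \cite{JPWX}. For the models with abandonment described above, and suitable decreasing steps, it gives
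\begin{equation}\label{e:old}
\cW_1(\mu,\cL(Y_n))\le C(1+|x|)\eta_n^{1/\alpha}.
\end{equation}
Constant steps and Brownian noise were studied earlier in \cite{JPXX}. For stable noise and drifts that are dissipative at infinity, \cite{CJXX} obtains the exponent $1/\alpha$ for Lipschitz drifts. Two bounded derivatives give every exponent below one \cite{CDSX,CJXX}, and three give exponent one for constant steps and cylindrical noise \cite{DZ}. With Brownian noise, order one is known for smooth drifts \cite{PP}, and for strongly convex potentials with Lipschitz gradient \cite{PW}. Finite-horizon weak errors for stable noise and H\"older drifts are studied in \cite{FM}.

{\it Models without exponential contraction.}
The long-time error bounds just cited rest on exponential convergence of the underlying process, which fails under (H2) when $\alpha<2$. For the same reason, a related steady-state approximation problem without abandonment is left open in \cite[Remark 2.1]{JPPX}. Polynomial rates for constant-step Euler chains, measured against their own invariant laws, are studied in \cite{BMR}. We know of no earlier error rate for \eqref{e:EM} under (H2) with $\alpha<2$.

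\subsection{Contributions and main results}

We need neither monotone nor square summable steps.

\begin{assumption}\label{a:step}
$\eta_n\in(0,1)$, $\eta_n\to0$ and $\sum_n\eta_n=\infty$.
\end{assumption}

Under (H1), fix $\theta'\in(0,\theta)$ and put $\gamma=0$. Under (H2), fix $\gamma\in(1-1/\alpha,\alpha-1)$. Let $\eta(s)=\eta_k$ for $s\in(t_{k-1},t_k]$, and define
\begin{equation}\label{e:psi}
\bar\eta_n=\int_0^{t_n}\eta(s)\psi(t_n-s)\dd s,\qquad
\psi(t)=\begin{cases}(1\wedge t)^{-1/\alpha}\rme^{-\theta't}&\text{under (H1)},\\ t^{-1/\alpha}(1+t)^{-\gamma}&\text{under (H2)}.\end{cases}
\end{equation}
The function $\psi$ is decreasing and integrable, so $\bar\eta_n\to0$. The first theorem is a nonasymptotic bound.

\begin{theorem}\label{t:upper}
Let $\alpha\in(1,2]$, and let Assumptions \ref{a:model} and \ref{a:step} hold. The following bounds hold with $C$ independent of $n\ge1$ and $x$.

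{\rm(i)} Under {\rm(H1)},
\begin{equation}\label{e:up1}
\cW_1(\mu,\cL(Y_n))+\|\cL(Y_n)-\mu\|_\TV\le C\big[(1+|x|)\rme^{-\theta't_n}+\bar\eta_n\big].
\end{equation}
Let $\beta\in(0,1]$ and $\omega=\limsup_k(\eta_k^\beta-\eta_{k+1}^\beta)/\eta_{k+1}^{1+\beta}$. If $r\in(0,1]$ and $r\omega<\beta\theta$, then the left side of \eqref{e:up1} is at most $C(1+|x|)\eta_n^r$.

{\rm(ii)} Under {\rm(H2)},
\begin{equation}\label{e:up2}
\|\cL(Y_n)-\mu\|_\TV\le C\big[(1+|x|)t_n^{-1}+t_n^{1-\alpha}+\bar\eta_n\big].
\end{equation}
\end{theorem}

\begin{remark}
The step condition of \cite{JPWX} includes $\omega<\alpha\beta\theta$. Under it, part (i) always allows some $r>1/\alpha$, and it allows $r=1$ if $\omega<\beta\theta$. Thus part (i) strictly improves \eqref{e:old}. An early version of \cite{JPWX} offers a linear example with $\omega=\alpha$, $\beta=1/\alpha$ and $\theta=1$ for the sharpness of \eqref{e:old}. That example lies outside the condition $\omega<\alpha\beta\theta$.
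\end{remark}

Order one under (H1) is in line with the works cited above. Our main contribution is the case (H2) with $\alpha<2$, where we identify the error exactly. Define the workload by $W(x)=w'x$, where $w'=\one'M^{-1}$. Let $\varphi_t$ be the flow of $g_0=g-\ell$, and let $\nu$ be the L\'evy measure of $\sigma Z$. Put
\begin{equation}\label{e:K}
\Phi(x)=\lim_{t\to\infty}W(\varphi_tx),\qquad K=\frac{\nu(\Phi>1)}{(\alpha-1)\varrho^\alpha}.
\end{equation}
The number $\Phi(z)$ is the workload that a large jump $z$ leaves behind after the fast coordinates have relaxed. By Lemma \ref{l:flow}, the limit exists and $W\le\Phi\le C|\cdot|$. Hence $0<K<\infty$.

\begin{theorem}\label{t:exact}
Let $\alpha\in(1,2)$, let {\rm(H2)} hold, and let $X_0=Y_0=x$.

{\rm(i)} As $t\to\infty$,
\[
\mu(W>\varrho t)\sim Kt^{1-\alpha}\qquad\text{and}\qquad\|\cL(X_t)-\mu\|_\TV\sim2Kt^{1-\alpha}.
\]

{\rm(ii)} There is a finite signed measure $\xi\ne0$, depending only on the model, with the following property. Let Assumption \ref{a:step} hold, and suppose that either $\sup_nt_n\eta_n<\infty$, or $\eta_n\sim cn^{-a}$ with $c>0$ and $0<a<1/2$. Then
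\begin{equation}\label{e:exact}
\|\cL(Y_n)-\mu\|_\TV\ \sim\ Kt_n^{1-\alpha}+\big\|Kt_n^{1-\alpha}\mu+\eta_n\xi\big\|_\TV\ \asymp\ t_n^{1-\alpha}+\eta_n .
\end{equation}
\end{theorem}

By (i), $\mu$ has no first moment, so $\cW_1(\mu,\cL(Y_n))=\infty$ and the metric in \eqref{e:old} has to be changed. Decreasing square summable steps, as required in \cite{JPWX}, satisfy $t_n\eta_n\le\sum_k\eta_k^2$. For all of them the error is therefore asymptotic to $2Kt_n^{1-\alpha}$.

For $\eta_n\sim cn^{-a}$ with any $a\in(0,1)$, the error in \eqref{e:exact} has order $n^{-a}+n^{-(1-a)(\alpha-1)}$. The best choice is $a=(\alpha-1)/\alpha$, for which the steps are \emph{not} square summable. The last theorem shows that no other sequence does better.

\begin{theorem}\label{t:opt}
Let $\alpha\in(1,2)$ and let {\rm(H2)} hold. For every $x$ and every step sequence satisfying Assumption \ref{a:step},
\[
\liminf_{n\to\infty}t_n^{\alpha-1}\|\cL(Y_n)-\mu\|_\TV>0
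\qquad\text{and}\qquad
\limsup_{n\to\infty}n^{(\alpha-1)/\alpha}\|\cL(Y_n)-\mu\|_\TV>0 .
\]
\end{theorem}

For $\alpha=2$ we do not claim that \eqref{e:up2} is sharp in $t_n$. We do not track the dependence of the constants on $d$.

Under (H2) the matrix $A$ is singular, and the Jacobi flow does not contract. The main new observation is that this flow has bounded variation in its initial time, uniformly over all paths and horizons. This gives a gradient bound $t^{-1/\alpha}$ for all times, also for cylindrical noise. Recurrence supplies a further factor $t^{-\gamma}$. Neither factor is integrable at infinity, but their product is.

Several tools are borrowed. Gaussian calculus conditional on subordinators comes from \cite{Zh,WZ}. Integration by parts with a small uncompensated remainder is an idea of Hairer and Mattingly \cite{HM}. Lyapunov functions are combined with a non-expanding distance as in \cite{But}. The mollification of $g$ follows \cite{JPXX,JPWX}, and $\xi$ is a coefficient of Talay--Tubaro type \cite{TT}.

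\subsection{Notations}

The Euclidean norm is $|\cdot|$, a prime denotes transposition, and $\sigma_i$ is the $i$-th column of $\sigma$. We write $\cL(\cdot)$ for a law and $\cW_1$ for the Wasserstein-1 distance. For a finite signed measure $\lambda$, let $\|\lambda\|_\TV=\sup\{\lambda(f):f\in C_b,\ \|f\|_\infty\le1\}$. The symbol $\sim$ means that the ratio tends to one, and $\asymp$ means that it is eventually bounded above and below. We set
\[
\varpi(x)=(1+|x|)^\gamma,\qquad\|u\|_\varpi=\int|u|\varpi\dd x,\qquad[F]=\operatorname*{ess\,sup}\frac{|\nabla F|}{\varpi},\qquad\Delta_zu=u(\cdot+z)-u ,
\]
with $[F]=\infty$ if $F$ is not locally Lipschitz. Note that $\varpi(x+z)\le\varpi(x)\varpi(z)$.

Let $L=\sigma Z$ and $L^*_{s,t}=\sup_{s\le u\le t}|L_u-L_s|$. The process $L$ has densities $q_s$, semigroup $G_s$ and generator $\cG$. The process $X$ has semigroup $P_t$ and generator $\cA=g\cdot\nabla+\cG$. The kernels of the scheme are $Q_\eta f(x)=G_\eta f(x+\eta g(x))$ and $Q_{m,n}=Q_{\eta_{m+1}}\cdots Q_{\eta_n}$.

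We use three standard properties of $M$. Its off-diagonal entries are nonpositive, $M^{-1}\ge0$, and its spectrum lies in the open right half-plane. In particular $w>0$.

\section{Key ingredients for the proofs}\label{s:key}

\emph{In every lemma of this paper the steps satisfy $\eta_n\le\eta_*$ and $\sum_n\eta_n=\infty$.} Here $\eta_*\in(0,1)$ is a small constant determined by the model and $\theta'$. The constants $C,c>0$ in this section do not depend on the steps. The lemmas of this section are proved in Appendix \ref{app:A}.

Since $g$ is Lipschitz and $L$ is c\`adl\`ag, Gronwall's inequality shows that the scheme converges almost surely to $X$ as the mesh tends to zero. The convergence is uniform over the grid points of a bounded interval. Hence the estimates of Lemmas \ref{l:grad}, \ref{l:path} and \ref{l:mix} also hold for $X$ and $P_t$.

\subsection{The noise}

There are increasing processes $S^1,\dots,S^d$ such that, given $S$, the coordinates $Z^i$ are independent Brownian motions run with the clocks $S^i$. For noise (i), $S_t^i=t$. For (ii), the $S^i$ are independent $\alpha/2$-stable subordinators. For (iii), they all equal one such subordinator. The variable $(S^i_1)^{1/2}$ has all moments of order below $\alpha$, including the negative ones. Conditioning on $S$, scaling and L\'evy's maximal inequality give the standard facts
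\begin{gather}
\E(S_t^i)^{-1/2}=Ct^{-1/\alpha},\qquad\int|z|^a|\nabla^jq_s(z)|\dd z\le Cs^{(a-j)/\alpha}\quad(0\le a\le1,\ 0\le j\le2),\label{e:q}\\
\E L^*_{0,t}=Ct^{1/\alpha},\qquad\PP(L^*_{0,t}>r)\le Ctr^{-\alpha},\qquad\PP(L^*_{0,t}<r)>0\quad(r>0).\label{e:sup}
\end{gather}
Splitting the jumps at size $R>0$ gives the following bound, which is trivial for $\alpha=2$:
\begin{equation}\label{e:G}
\|\cG f\|_\infty\le C\big(R^{2-\alpha}\|\nabla^2f\|_\infty+R^{1-\alpha}\|\nabla f\|_\infty\big).
\end{equation}

\subsection{Jacobi flow and a gradient estimate}

For $a\in[0,1]$ put $A_a=M-ab\one'$. For all $x,y$ there is such an $a$ with $g(x)-g(y)=-A_a(x-y)$. Given $a_j\in[0,1]$, let
\[
J_{m,n}=(I-\eta_nA_{a_n})\cdots(I-\eta_{m+1}A_{a_{m+1}}),\qquad J_{n,n}=I .
\]

\begin{lemma}\label{l:J}
Under Assumption \ref{a:model} there is a norm $\|\cdot\|$ on $\R^d$ such that, for all $(a_j)$ and $m\le n$,
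\begin{equation}\label{e:BV}
\|J_{m,n}\|\le1\qquad\text{and}\qquad\sum_{j=m+1}^n\|J_{j,n}-J_{j-1,n}\|\le C .
\end{equation}
Under {\rm(H1)}, moreover, $\|J_{m,n}\|\le\rme^{-\theta'(t_n-t_m)}$.
\end{lemma}

Thus the $\|\cdot\|$-distance between two copies of the scheme driven by the same noise never increases. Lipschitz constants will refer to this norm.

\begin{lemma}\label{l:grad}
Under Assumption \ref{a:model}, $\Lip(Q_{m,n}f)\le C(t_n-t_m)^{-1/\alpha}\|f\|_\infty$ for all $f\in C_b$ and $m<n$.
\end{lemma}

\subsection{Fluid dynamics and pathwise bounds}

Under (H1) put $D(x)=\|x\|$. Under (H2) put $D(x)=\min_{r\ge0}\|x-rv\|$. In both cases $g_0$ vanishes where $D$ does, so $|g_0|\le CD$.

Under (H2) we have $Av=0$, $w'A=0$, $w'b=1$ and $w'v>0$. Also
\begin{equation}\label{e:work}
g_0(x)=-M\big(x-(\one'x)^+v\big)=-Ax+(\one'x)^-b,\qquad w'g(x)=-\varrho+(\one'x)^- .
\end{equation}
It follows that
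\begin{equation}\label{e:geo}
D\le C|g_0|,\qquad|x|\le C(W^++D),\qquad W\ge-CD,\qquad|x|\le CD(x)\ \text{ if }\one'x\le0 .
\end{equation}

\begin{lemma}\label{l:flow}
Under Assumption \ref{a:model}, $D(\varphi_tx)\le(1\wedge Ct^{-1})D(x)$. Under {\rm(H2)} the limit $\Phi$ in \eqref{e:K} exists. It is Lipschitz and positively homogeneous of degree one, and it satisfies $\Phi\circ\varphi_t=\Phi$ and $0\le\Phi-W\le CD$.
\end{lemma}

\begin{lemma}\label{l:path}
Let Assumption \ref{a:model} hold. Start the scheme from $Y_m=x$, and write $t=t_n-t_m$ and $L^*=L^*_{t_m,t_n}$. Then
\begin{equation}\label{e:P1}
\|Y_n\|\le\|x\|+C(1+t)(1+L^*),\qquad D(Y_n)\le C\rme^{-ct}D(x)+\zeta .
\end{equation}
Here $0\le\zeta\le C(1+L^*)$ and $\PP(\zeta>r)\le Cr^{-\alpha}$. If $\alpha=2$, also $\E\zeta^2\le C$. Under {\rm(H2)},
\begin{equation}\label{e:P2}
\big|W(Y_n)-(W(x)-\varrho t)^+\big|+D(Y_n)\le C\big(1+D(x)+L^*\big).
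\end{equation}
\end{lemma}

\subsection{Ergodicity and moment estimates}

\begin{lemma}\label{l:mix}
Under Assumption \ref{a:model}, $X$ has a unique invariant probability measure $\mu$. For $f\in C_b$ and $t=t_n-t_m>0$,
\begin{equation}\label{e:M1}
[Q_{m,n}f]\le C\psi(t)\|f\|_\infty .
\end{equation}
Under {\rm(H2)}, moreover,
\begin{equation}\label{e:M2}
\|(\delta_x-\delta_y)Q_{m,n}\|_\TV\le C\,\frac{1+|x|+|y|}{1+t}.
\end{equation}
\end{lemma}

\begin{lemma}\label{l:mom}
Let Assumption \ref{a:model} hold.
\begin{itemize}
\item[(a)] $\mu(D>r)\le Cr^{-\alpha}$ for $r>0$. If $\alpha=2$, also $\mu(D^2)<\infty$.
\item[(b)] $\mu(\cA f)=0$ whenever $f\in C^2$ has bounded first and second derivatives.
\item[(c)] Under {\rm(H2)}, $\mu(|\cdot|\wedge R)\le CR^{2-\alpha}$ for $R\ge1$.
\item[(d)] $\mu\big((1+|g|)^p\varpi\big)<\infty$ for $1\le p<\alpha-\gamma$.
\end{itemize}
\end{lemma}

\section{Proof of Theorem \ref{t:upper}}\label{s:upper}

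\subsection{The strategy of the proof}

For an initial law $\lambda$ we use the identity
\begin{equation}\label{e:split}
\lambda Q_{0,n}-\mu=(\lambda-\mu)Q_{0,n}+\sum_{k=1}^n(\mu Q_{\eta_k}-\mu)Q_{k,n}.
\end{equation}
The first term is controlled by Section \ref{s:key}. In the sum, every local error is made at stationarity. So the regularity of $\mu$ can compensate for the kink of $g$, and only one derivative of $Q_{k,n}f$ is needed. The next two lemmas make this precise. They are proved in Appendix \ref{app:B}.

\begin{lemma}\label{l:dens}
Under Assumption \ref{a:model}, $\mu$ has a density $\pi$, and there is $\kappa\in(0,1]$ such that
\[
\|\Delta_z\pi\|_\varpi\le C|z|^\kappa\quad(|z|\le1),\qquad\int_{|\one'y-a|\le r}\varpi\pi\dd y\le Cr^\kappa\quad(a\in\R,\ r>0).
\]
One can take $\kappa>\alpha-1$ if $\alpha<2$, and $\kappa=1$ if $\alpha=2$.
\end{lemma}

\begin{lemma}\label{l:local}
Under Assumption \ref{a:model}, for $F\in C_b$ and $\eta\le\eta_*$,
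\begin{equation}\label{e:loc1}
|\mu(Q_\eta F)-\mu(F)|\le C\eta^2\min\big\{[F],\ \eta^{-1/\alpha}\|F\|_\infty\big\}.
\end{equation}
If $\alpha<2$, there is a vector field $\fm$ with $\|\fm\|_\varpi<\infty$ such that
\begin{equation}\label{e:loc2}
\lim_{\eta\to0}\ \sup_{F\in C_b,\ \Lip(F)\le1}\Big|\frac{\mu(Q_\eta F)-\mu(F)}{\eta^2}-\frac12\int\nabla F\cdot\fm\dd y\Big|=0 .
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{t:upper}}

Choose $n_0$ with $\eta_n\le\eta_*$ for $n>n_0$. We have $\E|Y_n|\le C(1+|x|)$ for $n\le n_0$, so the bounds hold for these $n$ if $C$ is large. Restarting at $n_0$, we may assume that all steps are at most $\eta_*$, and that $Y_0$ has a law $\lambda$ with $\lambda(|\cdot|)\le C(1+|x|)$.

Let $f\in C_b$ with $\|f\|_\infty\le1$. By \eqref{e:M1} and \eqref{e:loc1}, with the convention $\psi(0)=\infty$,
\begin{equation}\label{e:term}
|(\mu Q_{\eta_k}-\mu)(Q_{k,n}f)|\le C\eta_k^2\min\{\psi(t_n-t_k),\eta_k^{-1/\alpha}\}\le C\eta_k^2\psi(t_n-t_{k-1}).
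\end{equation}
For the last step, use the first entry of the minimum if $t_n-t_k\ge\eta_k$, and the second otherwise. Since $\psi$ decreases, summation gives
\begin{equation}\label{e:bias}
\|\mu Q_{0,n}-\mu\|_\TV\le C\bar\eta_n .
\end{equation}

{\bf Case 1: (H2).} By \eqref{e:M2}, the trivial bound $2$, and Lemma \ref{l:mom}(c),
\[
\|(\lambda-\mu)Q_{0,n}\|_\TV\le\frac C{1+t_n}\Big(1+\lambda(|\cdot|)+\mu\big(|\cdot|\wedge(1+t_n)\big)\Big)\le C\frac{1+|x|}{1+t_n}+C(1+t_n)^{1-\alpha}.
\]
Together with \eqref{e:bias}, this proves \eqref{e:up2}.

{\bf Case 2: (H1).} Here $\varpi=1$. If $f$ is bounded and $1$-Lipschitz, then $[Q_{k,n}f]\le C\rme^{-\theta'(t_n-t_k)}$ by Lemma \ref{l:J}. So the outer inequality in \eqref{e:term} also holds for such $f$, and $\cW_1(\mu Q_{0,n},\mu)\le C\bar\eta_n$. Lemma \ref{l:J} and \eqref{e:M1} further give
\[
\cW_1(\lambda Q_{0,n},\mu Q_{0,n})\le C\rme^{-\theta't_n}\cW_1(\lambda,\mu),\qquad\|(\lambda-\mu)Q_{0,n}\|_\TV\le2\wedge C\psi(t_n)\cW_1(\lambda,\mu).
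\]
Since $\cW_1(\lambda,\mu)\le C(1+|x|)$, we obtain \eqref{e:up1}.

Finally let $r\omega<\beta\theta$. Choose $\omega'>\omega/\beta$ and $\theta'<\theta$ with $r\omega'<\theta'$. For large $k$ we have $\eta_k\le\eta_{k+1}\rme^{\omega'\eta_{k+1}}$. Hence
\[
\eta_k\le\eta_k^r\le C\eta_n^r\rme^{r\omega'(t_n-t_k)},\qquad1\le k\le n .
\]
This gives $\bar\eta_n\le C\eta_n^r\int_0^\infty\rme^{r\omega's}\psi(s)\dd s\le C\eta_n^r$. Taking $k=1$ gives $\rme^{-\theta't_n}\le C\eta_n^r$. \qed

\section{Proof of Theorem \ref{t:exact}}\label{s:exact}

In this section $\alpha\in(1,2)$ and (H2) holds. We expand both parts of \eqref{e:split}. The four lemmas below are proved in Appendix \ref{app:C}.

\begin{lemma}\label{l:tail}
As $t\to\infty$, $\mu(W>\varrho t)\sim Kt^{1-\alpha}$.
\end{lemma}

The workload drains at speed $\varrho$. The next lemma says that, to leading order, the stationary mass that has not been forgotten by time $t$ is the mass that started above level $\varrho t$.

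\begin{lemma}\label{l:init}
Let $\lambda$ be a probability measure with finite first moment, and let $\chi_n=\mu(\,\cdot\mid W>\varrho t_n)Q_{0,n}$. Then $\chi_n(\cK)\to0$ for every compact $\cK$, and
\[
\big\|(\lambda-\mu)Q_{0,n}-Kt_n^{1-\alpha}(\lambda Q_{0,n}-\chi_n)\big\|_\TV=o(t_n^{1-\alpha}).
\]
The same holds as $t\to\infty$ with $P_t$ and $t$ in place of $Q_{0,n}$ and $t_n$.
\end{lemma}

The following test function detects the discretization error in every model.

\begin{lemma}\label{l:test}
For every $C_0<\infty$ there are $f\in C_c^\infty$ and $c>0$ such that
\[
\lambda(Q_\eta f-f-\eta\cA f)\ge c\eta^2
\]
for all $\eta\le c$ and all probability measures $\lambda$ with $\lambda(|g|)\le C_0$ and $\|\lambda-\mu\|_\TV\le c$.
\end{lemma}

\begin{lemma}\label{l:xi}
The formula
\[
\xi(f)=\frac12\int_0^\infty\Big(\int\nabla P_sf\cdot\fm\dd y\Big)\dd s,\qquad f\in C_b,
\]
defines a nonzero finite signed measure. If $\eta_n\sim cn^{-a}$ with $c>0$ and $0<a<1/2$, then $\|\mu Q_{0,n}-\mu-\eta_n\xi\|_\TV=o(\eta_n)$.
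\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:exact}]
We first prove (ii). Restart the scheme at $n_0$ as in Section \ref{s:upper}. This affects neither the hypotheses on the steps nor the asymptotics of $t_n$. We claim that, in total variation,
\begin{equation}\label{e:claim}
\mu Q_{0,n}-\mu=\eta_n\xi+o(\eta_n+t_n^{1-\alpha}).
\end{equation}
For $\eta_n\sim cn^{-a}$ with $a<1/2$, this is Lemma \ref{l:xi}. If $\sup_nt_n\eta_n<\infty$, then $\eta(s)\le C/(1+s)$. Splitting the integral in \eqref{e:psi} at $t_n/2$ gives
\[
\bar\eta_n\le Ct_n^{-1}+C\psi(t_n/2)\log(1+t_n)=O(t_n^{-1}).
\]
Thus $\eta_n$ and $\bar\eta_n$ are both $o(t_n^{1-\alpha})$, and \eqref{e:claim} follows from \eqref{e:bias}.

By Theorem \ref{t:upper}, $\cL(Y_n)\to\mu$ in total variation. Put $\Sigma_n=Kt_n^{1-\alpha}\mu+\eta_n\xi$. Lemma \ref{l:init} and \eqref{e:claim} give
\[
\cL(Y_n)-\mu=\Sigma_n-Kt_n^{1-\alpha}\chi_n+o(\eta_n+t_n^{1-\alpha}).
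\]
For every compact $\cK$,
\[
0\le\|\Sigma_n\|_\TV+Kt_n^{1-\alpha}-\|\Sigma_n-Kt_n^{1-\alpha}\chi_n\|_\TV\le2|\Sigma_n|(\cK^c)+2Kt_n^{1-\alpha}\chi_n(\cK).
\]
The measures $\mu$ and $|\xi|$ are tight, and $\chi_n(\cK)\to0$. Therefore
\[
\|\cL(Y_n)-\mu\|_\TV=Kt_n^{1-\alpha}+\|\Sigma_n\|_\TV+o(\eta_n+t_n^{1-\alpha}).
\]
Since $Kt_n^{1-\alpha}+\|\Sigma_n\|_\TV\ge\max\{Kt_n^{1-\alpha},\eta_n\|\xi\|_\TV\}$ and $\xi\ne0$, this proves \eqref{e:exact}.

The first assertion of (i) is Lemma \ref{l:tail}. For the second, repeat the argument above with $P_t$. There is no discretization term, because $\mu P_t=\mu$.
\end{proof}

\section{Optimal step sizes}

\begin{proof}[Proof of Theorem \ref{t:opt}]
Write $p_n=\cL(Y_n)$ and $\epsilon_n=\|p_n-\mu\|_\TV$. By \eqref{e:P2}, applied from the index $n_0$, and by \eqref{e:sup}, for $R\ge1$,
\[
p_n(W>Rt_n)\le C(1+|x|)t_n^{-1}+CR^{-\alpha}t_n^{1-\alpha}.
\]
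On the other hand, $\mu(W>Rt_n)\sim K\varrho^{\alpha-1}R^{1-\alpha}t_n^{1-\alpha}$ by Lemma \ref{l:tail}. Fixing a large $R$ proves the first assertion.

Suppose that the second assertion fails, so that $\epsilon_n=o(n^{1/\alpha-1})$. By \eqref{e:P1}, $C_0=\sup_np_n(|g|)$ is finite. Take $f$ from Lemma \ref{l:test}. The function $\cA f$ is bounded and $\mu(\cA f)=0$. So, for all large $k$,
\[
p_{k+1}(f)-p_k(f)\ge c\eta_{k+1}^2-C\eta_{k+1}\epsilon_k\ge\frac c2\eta_{k+1}^2-C\epsilon_k^2 .
\]
Sum over $k$. Since $f$ is bounded and $2/\alpha>1$,
\[
\sum_{k\le n}\eta_k^2\le C+C\sum_{k\le n}\epsilon_k^2=o(n^{2/\alpha-1}).
\]
By the Cauchy--Schwarz inequality, $t_n=o(n^{1/\alpha})$. The first assertion then gives $n^{1-1/\alpha}\epsilon_n\to\infty$, a contradiction.
\end{proof}

\begin{example}[Multiclass queue]
Let $M=\operatorname{diag}(m_i)$, $\sigma=\operatorname{diag}(s_i)$ with $s_i>0$, $\Gamma=0$ and $\varrho>0$, and take the cylindrical noise (ii). The flow $\varphi_t$ preserves $\R^d_+$, so $\Phi=W$ there. On $-\R_+^d$ the flow equals $\rme^{-tM}$, so $\Phi=0$ there. Consequently
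\[
K=\frac{c_\alpha}{\alpha(\alpha-1)\varrho^\alpha}\sum_{i=1}^d\Big(\frac{s_i}{m_i}\Big)^\alpha ,
\]
whatever the control $v$. The steps $\eta_n=1/(10+n)$ used in the simulations of \cite{JPWX} give an error asymptotic to $2K(\log n)^{1-\alpha}$ in this model. Steps of order $n^{-(\alpha-1)/\alpha}$ give an error of order $n^{-(\alpha-1)/\alpha}$.
\end{example}

\appendix

\section{Proofs of the lemmas in Section \ref{s:key}}\label{app:A}

\subsection{Proof of Lemma \ref{l:J}}

Note that $J_{j,n}-J_{j-1,n}=\eta_jJ_{j,n}A_{a_j}$.

{\bf Case 1: (H1).} Take $\|x\|^2=x'\bQ x$. Since $A_a$ is a convex combination of $M$ and $A$,
\[
\|(I-\eta A_a)x\|^2\le(1-2\theta\eta+C\eta^2)\|x\|^2 .
\]
All the assertions follow if $\eta_*$ is small.

The same computation applies to any fixed matrix $N$ with spectrum in the open right half-plane, with the norm given by its Lyapunov equation. For small $\eta_*$ it yields
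\begin{equation}\label{e:Hur}
\Big\|\prod_{m<j\le n}(I-\eta_jN)\Big\|\le C\rme^{-c(t_n-t_m)}.
\end{equation}

{\bf Case 2: (H2).} Now $b=Mv$. Let $\bB=\operatorname{diag}(w)$ if $Mv\ge0$, and $\bB=M^{-1}$ otherwise. In either case
\[
\one'\bB=w',\qquad\bB b\ge0,\qquad\one'\bB^{-1}\ge0,
\]
and the off-diagonal entries of $\bB M\bB^{-1}$ are nonpositive. So $\bB(I-\eta A_a)\bB^{-1}$ is a nonnegative matrix for $\eta\le1/\max_iM_{ii}$. Since $w'A_a=(1-a)\one'$, its column sums are the entries of $\one'-\eta(1-a)\one'\bB^{-1}$, and these are at most one. Hence $\|J_{m,n}\|\le1$ for the norm $\|x\|=\sum_i|(\bB x)_i|$.

Since $A_av=(1-a)b$, we have the telescoping identity
\[
\sum_{j=m+1}^n\eta_j(1-a_j)J_{j,n}b=v-J_{m,n}v .
\]
Every summand lies in the cone $\{\bB x\ge0\}$, on which the norm is additive. Thus the numbers $h_j=\eta_j(1-a_j)\|J_{j,n}b\|$ satisfy $\sum_jh_j\le2\|v\|$.

The kernel of $A$ is $\R v$ and its range is $w^\perp$. As $w'v>0$, the matrix $A$ is invertible on $w^\perp$. Its nonzero eigenvalues have positive real parts, because $\|I-\eta A\|\le1$ for small $\eta$. Put $E_{l,j}=\prod_{l<i\le j}(I-\eta_iA)$. Applying \eqref{e:Hur} on $w^\perp$ gives $\|E_{l,j}A\|\le C\rme^{-c(t_j-t_l)}$.

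Since $A_a=A+(1-a)b\one'$, the discrete Duhamel formula reads
\[
J_{l,n}=E_{l,n}-\sum_{j=l+1}^n\eta_j(1-a_j)J_{j,n}b\,\one'E_{l,j-1}.
\]
Therefore
\[
\|J_{l,n}A\|\le C\rme^{-c(t_n-t_l)}+C\sum_{j=l+1}^nh_j\rme^{-c(t_{j-1}-t_l)}.
\]
Multiplying by $\eta_l$ and summing gives $\sum_l\eta_l\|J_{l,n}A\|\le C+C\sum_jh_j\le C$. Finally, $\|J_{l,n}-J_{l-1,n}\|\le\eta_l\|J_{l,n}A\|+Ch_l$. This proves \eqref{e:BV}. \qed

\subsection{Proof of Lemma \ref{l:grad}}

Fix $n$ and $f$ with $\|f\|_\infty\le1$. The kernels do not increase Lipschitz constants. So \eqref{e:q} gives
\begin{equation}\label{e:onestep}
\Lip(Q_{m,n}f)\le\Lip(Q_{j-1,n}f)\le C\eta_j^{-1/\alpha},\qquad m<j\le n .
\end{equation}
In particular $\Theta=\max_{m<n}(t_n-t_m)^{1/\alpha}\Lip(Q_{m,n}f)$ is finite. Let $m$ attain the maximum and put $T=t_n-t_m$. Let $N$ be an integer, chosen below. If some $\eta_j$ with $m<j\le n$ exceeds $T/(4N)$, then $\Theta\le CN^{1/\alpha}$ by \eqref{e:onestep}.

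Otherwise choose $m=m_0<\dots<m_N=l$ with $T/(4N)\le t_{m_{r+1}}-t_{m_r}\le T/(2N)$. Then $F=Q_{l,n}f$ satisfies $\Lip(F)\le\Theta(T/2)^{-1/\alpha}$. Start from $Y_m=x$ with $\one'x\ne0$. The later iterates have densities. So almost surely none of them lies on $\{\one'y=0\}$, and $F$ is differentiable at $Y_l$. Take $a_j=1_{\{\one'Y_{j-1}>0\}}$. For $\|u\|\le1$ and each $r<N$,
\begin{equation}\label{e:der}
\partial_uQ_{m,n}f(x)=\E[\nabla F(Y_l)'J_{m,l}u]=\sum_{i=1}^d\E\big[c_i^r\,\nabla F(Y_l)'J_{m_r,l}\sigma_i\big].
\end{equation}
Here $c^r=\sigma^{-1}J_{m,m_r}u$ is bounded and depends only on the noise up to time $t_{m_r}$.

Let $\delta_rS^i$ and $\delta_rZ^i$ denote increments over $[t_{m_r},t_{m_{r+1}}]$. In \eqref{e:der}, replace $J_{m_r,l}$ by the convex combination
\[
\sum_{m_r<j\le m_{r+1}}\frac{S^i_{t_j}-S^i_{t_{j-1}}}{\delta_rS^i}\,J_{j,l}.
\]
The resulting error is at most $C\Lip(F)\,\E\sum_{m_r<j\le m_{r+1}}\|J_{j,l}-J_{j-1,l}\|$.

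The derivative of the Lipschitz function $F(Y_l)$ with respect to $Z^i_{t_j}-Z^i_{t_{j-1}}$ is $\nabla F(Y_l)'J_{j,l}\sigma_i$. Hence Gaussian integration by parts, given $S$, turns the new expression into
\[
\sum_{i=1}^d\E\Big[c_i^r\,F(Y_l)\,\frac{\delta_rZ^i}{\delta_rS^i}\Big].
\]
By \eqref{e:q}, this is at most $C(N/T)^{1/\alpha}$ in absolute value. Now average over $r=0,\dots,N-1$ and use \eqref{e:BV}:
\[
\Lip(Q_{m,n}f)\le C(N/T)^{1/\alpha}+CN^{-1}\Lip(F).
\]
Thus $\Theta\le CN^{1/\alpha}+C'\Theta/N$, where $C'$ depends only on the model. The choice $N\ge2C'$ bounds $\Theta$. \qed

\subsection{Proof of Lemma \ref{l:flow}}

The flow $\varphi_t$ is a limit of Euler maps, so it is non-expanding. It fixes every point of $\{D=0\}$. Hence $D(\varphi_tx)$ is nonincreasing in $t$, and $\|\varphi_tx-x\|\le2D(x)$. Under (H1) the decay follows from Lemma \ref{l:J}.

Under (H2), \eqref{e:work} gives
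\[
\int_0^t(\one'\varphi_sx)^-\dd s=W(\varphi_tx)-W(x)\le CD(x).
\]
So $\Phi$ exists and $0\le\Phi-W\le CD$. The other properties of $\Phi$ are inherited from the flow.

The function $y_t=A\varphi_tx$ solves $\dot y_t=-Ay_t+(\one'\varphi_tx)^-Ab$ in $w^\perp$, where $\rme^{-tA}$ decays exponentially. Since $|y_0|\le CD(x)$, we get $\int_0^\infty|y_t|\dd t\le CD(x)$. By \eqref{e:work} and \eqref{e:geo},
\[
tD(\varphi_tx)\le\int_0^tD(\varphi_sx)\dd s\le C\int_0^\infty\big(|y_s|+(\one'\varphi_sx)^-\big)\dd s\le CD(x).
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{l:path}}

Let $\bar Y$ be the scheme without noise, with $\bar Y_m=x$. Let $\varphi_{m,n}x$ be the scheme without noise and with drift $g_0$. The sequence $Y_j-(L_{t_j}-L_{t_m})$ satisfies the recursion of $\bar Y$ up to errors of size $C\eta_jL^*$. The Euler maps are non-expanding, so
\begin{equation}\label{e:comp}
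\|Y_n-\bar Y_n\|\le C(1+t)L^*,\qquad\|\bar Y_n-\varphi_{m,n}x\|\le t\|\ell\| .
\end{equation}
This gives the first bound in \eqref{e:P1}.

Clearly $D(\varphi_{m,n}x)\le D(x)$. Also $\|\varphi_\eta x-x-\eta g_0(x)\|\le C\eta^2D(x)$, and hence $\|\varphi_{m,n}x-\varphi_tx\|\le C\eta_*tD(x)$. By Lemma \ref{l:flow}, we can choose $T_0$ and then $\eta_*$ so that $D(\varphi_{m,n}x)\le D(x)/2$ for $t\in[T_0,T_0+1]$. For such $t$, \eqref{e:comp} gives
\[
D(Y_n)\le\tfrac12D(x)+C(1+L^*).
\]
For $t<T_0$ the same holds without the factor $\frac12$.

For general $t$, cut $[t_m,t_n]$ into such blocks, starting from the right. Iteration gives the second bound in \eqref{e:P1} with $\zeta=C\sum_{r\ge0}2^{-r}(1+\zeta_r)$, where $\zeta_r\le2L^*$ is the value of $L^*$ on the $r$-th block. A union bound over the events $\{\zeta_r>(3/2)^ru\}$ and \eqref{e:sup} give the tail estimate. Minkowski's inequality gives the second moment when $\alpha=2$.

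Now assume (H2), and put $\Xi=1+D(x)+L^*$. We have shown that $D(Y_j)\le C\Xi$ for $m\le j\le n$. By \eqref{e:work},
\[
W(Y_n)=W(Y_j)-\varrho(t_n-t_j)+\sum_{i=j}^{n-1}\eta_{i+1}(\one'Y_i)^-+w'(L_{t_n}-L_{t_j}).
\]
Taking $j=m$ and using $W\ge-CD$, we get $W(Y_n)\ge(W(x)-\varrho t)^+-C\Xi$. If $\one'Y_i\ge0$ for all $m\le i<n$, the same identity gives the matching upper bound. Otherwise take the last $j<n$ with $\one'Y_j<0$. Then $|Y_j|\le C\Xi$ by \eqref{e:geo}, and so $W(Y_n)\le C\Xi$. This proves \eqref{e:P2}. \qed

\subsection{Proof of Lemma \ref{l:mix}}

Under (H1), existence of $\mu$ follows from \eqref{e:P1} and the Krylov--Bogoliubov theorem. Uniqueness follows from the contraction in Lemma \ref{l:J}. For $t\le2$, \eqref{e:M1} is Lemma \ref{l:grad}. For $t>2$, apply that lemma on a final interval of length in $[1,2]$, and use the contraction before it. From now on assume (H2).

{\bf Step 1: a Lyapunov function.} Let $T$ be large, and consider a block with $t_n-t_m\in[T,T+1]$ and $Y_m=x$. By Lemma \ref{l:path}, with constants independent of $T$,
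\[
\E W^+(Y_n)\le(W(x)-\varrho T)^++C_1\big(D(x)+T^{1/\alpha}\big),\qquad\E D(Y_n)\le\tfrac12D(x)+C .
\]
So $V=W^++(2C_1+2)D$ satisfies
\begin{equation}\label{e:Lyap}
\E V(Y_n)\le V(x)-\min\{W^+(x)+D(x),\varrho T\}+C_2T^{1/\alpha}.
\end{equation}
Fix $T$ with $\varrho T\ge2C_2T^{1/\alpha}+1$. The set $\cK=\{W^++D\le\varrho T\}$ is compact by \eqref{e:geo}.

The same bound for $X$ gives $P_TV\le V-1+C1_\cK$. A Feller kernel satisfying such an inequality, with $V\ge0$ finite and $\cK$ compact, has an invariant probability measure \cite[Theorem 12.3.4]{MT}. Averaging its evolution over $[0,T]$ gives $\mu$.

{\bf Step 2: contraction from $\cK$.} The point $x_*=M^{-1}\ell$ is a zero of $g$, and $\one'x_*=-\varrho<0$. Choose $r_0>0$ so that the ball $\{\|x-x_*\|\le2r_0\}$ lies in $\{\one'x<0\}$.

The noiseless scheme preserves the ball of radius $r_0$ about $x_*$ and is affine there. By \eqref{e:Hur} with $N=M$, it maps this ball into the ball of radius $r_0/2$ within a bounded time. Compare a point outside with the point at distance $r_0$ from $x_*$ on the segment joining it to $x_*$. By non-expansion, its distance to $x_*$ falls by at least $r_0/2$ in that time. Hence, after a bounded time $T_1$, all noiseless orbits from $\cK$ stay in the ball of radius $r_0$.

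Fix $T_2>T_1$. By \eqref{e:comp} and \eqref{e:sup}, with probability at least $p=p(T_2)>0$, all noisy orbits from $\cK$ stay in $\{\one'x<0\}$ between the elapsed times $T_1$ and $T_2$. During that time their differences contract by \eqref{e:Hur}. So, for large $T_2$, the quantity $1\wedge\|Y^x-Y^y\|$ is at least halved on this event, for all $x,y\in\cK$.

{\bf Step 3: summation.} Run two copies with the same noise from $x$ and $y$ at index $m$. Cut time into blocks as in Step 1. After $r$ blocks, let $d_r=1\wedge\|Y^x-Y^y\|$ and $V_r=V(Y^x)+V(Y^y)$, and let $I_r$ be the indicator that both copies are in $\cK$. The sequence $d_r$ is nonincreasing. By \eqref{e:Lyap} and Step 2, for a fixed integer $r_1$,
\[
\E[d_{r+1}V_{r+1}]\le\E[d_rV_r]-\E d_r+C\E[d_rI_r],\qquad\tfrac p2\E[d_rI_r]\le\E[d_r-d_{r+r_1}].
\]
Summing gives $\sum_r\E d_r\le d_0(V_0+C)$. By monotonicity, $\E d_r\le d_0(V_0+C)/(r+1)$. Thus, for all $l\ge m$,
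\begin{equation}\label{e:coup}
\E\big[1\wedge\|Y_l^x-Y_l^y\|\big]\le(1\wedge\|x-y\|)\min\Big\{1,\ C\frac{1+|x|+|y|}{1+t_l-t_m}\Big\}.
\end{equation}

For $t\le4$, \eqref{e:M1} follows from Lemma \ref{l:grad}, and \eqref{e:M2} is trivial. For $t>4$, choose $l$ with $t_l-t_m\in[t/2,t/2+1]$, and let $\|f\|_\infty\le1$. By Lemma \ref{l:grad}, $F=Q_{l,n}f$ satisfies
\[
|F(x)-F(y)|\le2\wedge Ct^{-1/\alpha}\|x-y\| .
\]
Combined with \eqref{e:coup}, this gives \eqref{e:M2}. Letting $y\to x$ and using $1\wedge u\le u^\gamma$ gives \eqref{e:M1}. Finally, \eqref{e:M2} for $P_t$ implies that $\mu$ is unique. \qed

\subsection{Proof of Lemma \ref{l:mom}}

Let $X$ be stationary.

(a) Let $t\to\infty$ in the second bound of \eqref{e:P1}. In particular, $\mu(|g|^p)<\infty$ for $0<p<\alpha$.

(b) By It\^o's formula, $f(X_1)-f(X_0)$ is integrable with mean $\mu(\cA f)$. Let $f_N$ be the truncation of $f$ at $\pm N$. Then $f_N(X_1)-f_N(X_0)$ has mean zero and is dominated by $|f(X_1)-f(X_0)|$. Let $N\to\infty$.

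(c) Apply (b) to $f=R^2\phi(W/R)$, where $\phi$ is a primitive of $\arctan$. By \eqref{e:G}, \eqref{e:work}, \eqref{e:geo} and (a),
\[
\varrho\,\mu\big(R\arctan(W/R)\big)=\mu\big((\one'x)^-R\arctan(W/R)\big)+\mu(\cG f)\le C\mu\big(D(D\wedge R)\big)+CR^{2-\alpha}\le CR^{2-\alpha}.
\]
Now use $R\arctan(W/R)\ge\frac12(W^+\wedge R)-CD$ and $|x|\le C(W^++D)$.

(d) Under (H1) this follows from (a). Under (H2), part (c) gives $\mu(|\cdot|>R)\le CR^{1-\alpha}$, so $\mu(\varpi)<\infty$. Fix a large $T$. By \eqref{e:P1},
\[
D(X_T)\le\tfrac14D(X_0)+\zeta',\qquad\|X_T\|\le\|X_0\|+\zeta',
\]
where $\zeta'=C_T(1+L_{0,T}^*)$ is independent of $X_0$. So $U(x)=D(x)^p\|x\|^\gamma$ satisfies $U(X_T)\le\frac12U(X_0)+\Theta$, with
\[
\Theta=C\big(D(X_0)^p(\zeta')^\gamma+(\zeta')^p\|X_0\|^\gamma+(\zeta')^{p+\gamma}\big).
\]
The variable $\Theta$ is integrable, by independence and because $p+\gamma<\alpha$. Iterating over $r$ periods gives $\mu(U\wedge N)\le\mu((2^{-r}U)\wedge N)+2\E\Theta$. Let $r\to\infty$ and then $N\to\infty$. We get $\mu(U)<\infty$, which implies (d). \qed

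\section{Proofs of the lemmas in Section \ref{s:upper}}\label{app:B}

\subsection{Proof of Lemma \ref{l:dens}}

For $h\in C_c^\infty$ put $f=\int_0^\infty\rme^{-s}G_sh\dd s$. Then $h=f-\cG f$, so Lemma \ref{l:mom}(b) gives $\mu(h)=\mu(f)+\mu(g\cdot\nabla f)$. Hence $\mu$ has the density
\begin{equation}\label{e:res}
\pi=\int_0^\infty\rme^{-s}(q_s*\mu-u_s)\dd s,\qquad u_s=\sum_i\partial_iq_s*(g_i\mu).
\end{equation}
The integral converges in $\|\cdot\|_\varpi$, by \eqref{e:q}, Lemma \ref{l:mom}(d) and $\alpha>1$. We shall use the elementary inequality
\begin{equation}\label{e:interp}
\|\Delta_zu\|_\varpi\le C|z|^a\|u\|_\varpi^{1-a}\|\nabla u\|_\varpi^a,\qquad|z|\le1,\quad0\le a\le1 .
\end{equation}
The term $q_s*\mu$ contributes at most $C|z|$ to $\|\Delta_z\pi\|_\varpi$. For $u_s$, \eqref{e:interp} gives the bound $C(1+s)|z|^as^{-(1+a)/\alpha}$. Taking $a=\kappa_0:=(\alpha-1)/2$ and integrating, we get $\|\Delta_z\pi\|_\varpi\le C|z|^{\kappa_0}$ for $|z|\le1$.

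We now improve the exponent. Fix $p\in(1,\alpha-\gamma)$. By H\"older's inequality and Lemma \ref{l:mom}(d), for $|z|\le1$,
\[
\|\Delta_z(g\pi)\|_\varpi\le C|z|+\|g\Delta_z\pi\|_\varpi\le C|z|+C\|\Delta_z\pi\|_\varpi^{1-1/p}.
\]
So $\|\Delta_z(g\pi)\|_\varpi\le C(|z|^{\kappa_1}+|z|)$ for all $z$, where $\kappa_1=\kappa_0(1-1/p)$. The derivatives of $q_s$ have integral zero. Hence, for $j=0,1$,
\[
\|\nabla^ju_s\|_\varpi\le C\int|\nabla^{j+1}q_s(z)|\,\|\Delta_{-z}(g\pi)\|_\varpi\dd z\le C(1+s)s^{(\kappa_1-1-j)/\alpha}.
\]
Use \eqref{e:interp} with $a=\kappa:=\min\{1,\alpha-1+\kappa_1/2\}$. The resulting power $s^{(\kappa_1-1-\kappa)/\alpha}$ is integrable at zero. This proves the first estimate.

It follows that $u=\varpi\pi$ satisfies $\|\Delta_zu\|_{L^1}\le C|z|^\kappa$ for all $z$. Since $\one'v=1$,
\[
\int_{|\one'y-a|\le r}u\dd y=\int_{\one'y>a-r}\big(u(y)-u(y+2rv)\big)\dd y\le Cr^\kappa .
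\]
This is the second estimate. \qed

\subsection{Proof of Lemma \ref{l:local}}

Put $F_s=G_sF$ and $N_s=[F_{s/2}]$ for $0<s\le\eta_*$. By \eqref{e:q},
\begin{equation}\label{e:Ns}
N_s\le C\min\{[F],s^{-1/\alpha}\|F\|_\infty\},\qquad|\nabla F_s|\le CN_s\varpi,\qquad|\nabla^2F_s|\le Cs^{-1/\alpha}N_s\varpi .
\end{equation}
Define $g_\e$ by convolving the function $u\mapsto u^+$ in $g$ with a smooth probability density supported in $[-\e,\e]$. Then $|g_\e-g|\le C\e$, and the $g_\e$ are uniformly Lipschitz. Put
\[
T_sy=y+sg(y),\quad T_s^\e y=y+sg_\e(y),\quad\phi(s)=\mu(F_s\circ T_s),\quad\phi_\e(s)=\mu(F_s\circ T^\e_s).
\]
Then $\mu(Q_\eta F)-\mu(F)=\phi(\eta)-\phi(0+)$, and $\dot\phi_\e(s)\to\dot\phi(s)$ for each $s>0$ as $\e\to0$.

{\bf Step 1: stationarity.} Subtract $\mu(\cA(F_s\circ T^\e_s))=0$ from $\dot\phi_\e(s)$. With $\nabla g_\e$ denoting the Jacobian matrix, we find
\begin{equation}\label{e:phi}
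\dot\phi_\e(s)=\mu\big[(\cG F_s)\circ T^\e_s-\cG(F_s\circ T^\e_s)\big]+\mu\big[\big(g_\e-g-s(\nabla g_\e)g\big)\cdot(\nabla F_s)\circ T^\e_s\big].
\end{equation}
For $0<\delta\le1$ define a finite symmetric measure $\nu_\delta$ as follows. If $\alpha<2$, it is the restriction of $\nu$ to $\{|z|>\delta\}$. If $\alpha=2$, it gives mass $1/(2\delta^2)$ to each point $\pm\delta\sigma_i$. For $H\in C^2_b$, the functions $\int\Delta_zH\,\nu_\delta(\mathrm dz)$ converge to $\cG H$ boundedly and pointwise. So the first term of \eqref{e:phi} is the limit, as $\delta\to0$, of
\begin{align}
&\iint\pi(x)\big[F_s(x+z+sg_\e(x))-F_s(T_s^\e(x+z))\big]\nu_\delta(\mathrm dz)\dd x\notag\\
&\qquad=\iint\pi(y+z)\big[F_s(T^\e_sy+s\Delta_zg_\e(y))-F_s(T^\e_sy)\big]\nu_\delta(\mathrm dz)\dd y .\label{e:comm}
\end{align}
Here we substituted $y=x+z$ and then replaced $z$ by $-z$.

{\bf Step 2: linearization.} By \eqref{e:Ns}, the last bracket differs from $s\nabla F_s(T^\e_sy)\cdot\Delta_zg_\e(y)$ by at most
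\[
CN_s\varpi(y+z)\varpi(z)\min\{s|z|,s^{2-1/\alpha}|z|^2\}.
\]
The total error in \eqref{e:comm} is therefore at most $CsN_s\epsilon(s)$, where
\[
\epsilon(s)=\sup_\delta\int\varpi(z)\min\{|z|,s^{1-1/\alpha}|z|^2\}\,\nu_\delta(\mathrm dz).
\]
Since $1+\gamma<\alpha$, the function $\epsilon$ is bounded and tends to zero with $s$. By symmetry of $\nu_\delta$, the linear part of \eqref{e:comm} equals $s\iint\nabla F_s(T^\e_sy)\cdot k_\e(y,z)\,\nu_\delta(\mathrm dz)\dd y$, where
\[
k_\e(\cdot,z)=\frac12\sum_\pm\pi(\cdot\pm z)\Delta_{\pm z}g_\e=\frac12\sum_\pm\Delta_{\pm z}\pi\,\Delta_{\pm z}g_\e+\frac12\pi\,(\Delta_zg_\e+\Delta_{-z}g_\e).
\]
The second difference $\Delta_zg_\e(y)+\Delta_{-z}g_\e(y)$ is an average over $a$ of the functions $(|\one'z|-|\one'y-a|)^+b$. Hence Lemma \ref{l:dens} gives
\begin{equation}\label{e:k}
\|k_\e(\cdot,z)\|_\varpi\le C\big(|z|^{1+\kappa}1_{\{|z|\le1\}}+|z|^{1+\gamma}1_{\{|z|>1\}}\big).
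\end{equation}
The $\nu_\delta$-integral of the right side is bounded in $\delta$. Also $\|\pi(\nabla g_\e)g\|_\varpi\le C$ by Lemma \ref{l:mom}(d), and $\varpi\circ T_s^\e\le C\varpi$. Letting $\delta\to0$ and then $\e\to0$, we obtain $|\dot\phi(s)|\le CsN_s$. Integrating and using \eqref{e:Ns} proves \eqref{e:loc1}.

{\bf Step 3: the leading term.} Let $\alpha<2$. Define $k$ as $k_\e$ with $g$ in place of $g_\e$, and put
\[
\fm=\int k(\cdot,z)\,\nu(\mathrm dz)-\pi(\nabla g)g .
\]
The bound \eqref{e:k} also holds for $k$, so $\|\fm\|_\varpi<\infty$. We have $\|k_\e(\cdot,z)-k(\cdot,z)\|_{L^1}\le C\e$, and $\nabla g_\e\to\nabla g$ almost everywhere. Dominated convergence in Step 2 therefore gives, for $\Lip(F)\le1$,
\[
\Big|\dot\phi(s)-s\int\nabla F_s(T_sy)\cdot\fm(y)\dd y\Big|\le Cs\,\epsilon(s).
\]
The integral equals $\int\nabla F\cdot(q_s*\fm_s)\dd y$, where $\fm_s$ is the density of the image of $\fm(y)\dd y$ under $T_s$. For small $s$ the map $T_s$ is bi-Lipschitz. It tends to the identity locally uniformly, and its Jacobian determinant tends to one uniformly. Approximating $\fm$ in $L^1$ by continuous fields with compact support, we see that $q_s*\fm_s\to\fm$ in $L^1$. Integration over $s\in(0,\eta)$ proves \eqref{e:loc2}. \qed

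\section{Proofs of the lemmas in Section \ref{s:exact}}\label{app:C}

\subsection{Proof of Lemma \ref{l:tail}}

Put $H=(\Phi-1)^+$. This function is Lipschitz and constant along $\varphi_t$, so $g_0\cdot\nabla H=0$ almost everywhere.

There is $\e_0>0$ such that, on $\{D\le2\e_0\}$, we have $H=(W-1)^+$, and $W(x)\ge1/2$ implies $\one'x>0$. Indeed, if $W(x)<1/2$, then both functions vanish because $\Phi\le W+CD$. If $W(x)\ge1/2$, then the orbit of $x$ stays within $2\e_0$ of a point $rv$ with $r\ge1/(4w'v)$. So the orbit stays in $\{\one'y>0\}$, and $\Phi(x)=W(x)$.

Let $H_\e$ be the convolution of $H$ with a smooth probability density $\rho_\e$ supported in $\{\|z\|\le\e\}$, where $\e<\e_0$ is small. On $\{D\le\e_0\}$ we have $\nabla H_\e=h_\e(W)w$, with
\[
1_{(1+C\e,\infty)}\le h_\e\le1_{(1-C\e,\infty)}.
\]
On this set, \eqref{e:work} gives $g_0\cdot\nabla H_\e=0$ and $\ell\cdot\nabla H_\e=-\varrho h_\e(W)$. On all of $\R^d$ we have $|\nabla H_\e|\le C$ and
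\[
|g_0\cdot\nabla H_\e|(x)=\Big|\int\big(g_0(x)-g_0(x-z)\big)\cdot\nabla H(x-z)\rho_\e(z)\dd z\Big|\le C\e .
\]
Apply Lemma \ref{l:mom}(b) to $RH_\e(\cdot/R)$. By homogeneity of $g_0$, $D$ and $\cG$, and by Lemma \ref{l:mom}(a),
\[
\Big|\varrho\,\mu\big(h_\e(W/R)\big)-R^{1-\alpha}\mu\big((\cG H_\e)(\cdot/R)\big)\Big|\le C(1+\e R)\mu(D>\e_0R)\le C(R^{-\alpha}+\e R^{1-\alpha}).
\]
The function $\cG H_\e$ is bounded and continuous, and $H_\e$ vanishes on a fixed neighbourhood of the origin. So $\mu((\cG H_\e)(\cdot/R))\to\cG H_\e(0)=\nu(H_\e)$ as $R\to\infty$. As $\e\to0$,
\[
\nu(H_\e)\to\nu(H)=\int_1^\infty\nu(\Phi>r)\dd r=\frac{\nu(\Phi>1)}{\alpha-1}.
\]
The bounds on $h_\e$ now give $\varrho R^{\alpha-1}\mu(W>R)\to\nu(H)$. Take $R=\varrho t$. \qed

\subsection{Proof of Lemma \ref{l:init}}

Write $t=t_n$ and $(\lambda-\mu)Q_{0,n}=\int(\lambda-\delta_y)Q_{0,n}\,\mu(\mathrm dy)$. The part of this integral over $\{W>\varrho t\}$ is exactly $\mu(W>\varrho t)(\lambda Q_{0,n}-\chi_n)$. By Lemma \ref{l:tail}, the expansion follows once we show that
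\begin{equation}\label{e:rest}
\int_{\{W\le\varrho t\}}\|(\lambda-\delta_y)Q_{0,n}\|_\TV\,\mu(\mathrm dy)=o(t^{1-\alpha}).
\end{equation}
Fix $\e\in(0,1/2)$ and let $t$ be large. We cover the domain of integration by four sets.
\begin{itemize}
\item[(1)] On $\{|y|\le\e t\}$, \eqref{e:M2} and Lemma \ref{l:mom}(c) bound the integral by $C_\lambda t^{-1}+C\e^{2-\alpha}t^{1-\alpha}$.
\item[(2)] The set $\{D>t^{1/2}\}$ has mass at most $Ct^{-\alpha/2}=o(t^{1-\alpha})$.
\item[(3)] The set $\{(1-\e)\varrho t<W\le\varrho t\}$ has mass at most $C\e t^{1-\alpha}$, by Lemma \ref{l:tail}.
\item[(4)] The remaining set has mass at most $C(\e t)^{1-\alpha}$. Let $l$ be the first index with $t_l\ge(1-\e)t$. By \eqref{e:P2} and \eqref{e:geo}, $\E|Y_l|\le C_\lambda t^{1/\alpha}$, whether the scheme starts from a point of this set or from $\lambda$. Apply \eqref{e:M2} between $l$ and $n$. The integrand is then at most $C_\lambda\e^{-1}t^{1/\alpha-1}$, which tends to zero.
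\end{itemize}
Letting $t\to\infty$ and then $\e\to0$ proves \eqref{e:rest}.

If $W(Y_0)>(1+\e)\varrho t$, then \eqref{e:work} gives $W(Y_n)\ge\e\varrho t-C|L_t|$, which tends to infinity in probability. By Lemma \ref{l:tail}, $\limsup_n\chi_n(\cK)\le1-(1+\e)^{1-\alpha}$ for every compact $\cK$. Let $\e\to0$.

Every estimate used here also holds for $X$, so the proof applies to $P_t$ as well. \qed

\subsection{Proof of Lemma \ref{l:test}}

Let $\vartheta\in C_c^\infty$ equal one on $\{|x|\le1\}$ and vanish on $\{|x|\ge2\}$. For $R_1\ge R\ge1$ put
\[
f(x)=R\sqrt{R^2+|x|^2}\ \vartheta(x/R_1).
\]
Then $\|\nabla^jf\|_\infty\le C_jR^{2-j}$ for $j\ge1$, uniformly in $R_1$. Repeated use of \eqref{e:G} gives $\|\nabla\cG f\|_\infty\le CR^{1-\alpha}$ and $\|\cG^2f\|_\infty\le CR^{2-2\alpha}$.

In $Q_\eta f(x)=G_\eta f(x+\eta g(x))$, use $\|G_\eta f-f-\eta\cG f\|_\infty\le\frac12\eta^2\|\cG^2f\|_\infty$, and then Taylor's formula at $x$. For small $\eta$, the segment from $x$ to $x+\eta g(x)$ meets the support of $f$ only when $x$ lies in a fixed compact set. Thus
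\begin{equation}\label{e:Tay}
\Big|Q_\eta f-f-\eta\cA f-\frac{\eta^2}2g'(\nabla^2f)g\Big|\le C_1\eta^2R^{1-\alpha}(1+|g|)+C_f\eta^3,
\end{equation}
where $C_1$ does not depend on $R$ or $R_1$.

The Hessian of $f$ is positive semidefinite on $\{|x|\le R_1\}$, and is at least $\frac13I$ on $\{|x|\le R\}$. On $\{R_1\le|x|\le2R_1\}$ we have $|\nabla^2f|\le CR/R_1$ and $|g|\le CR_1$. Hence
\[
\mu\big(g'(\nabla^2f)g\big)\ge\tfrac13\mu\big(|g|^21_{\{|x|\le R\}}\big)-CR\,\mu\big(|g|1_{\{|x|\ge R_1\}}\big).
\]
By \eqref{e:work}, the only zero of $g$ is $M^{-1}\ell$, and $\mu$ has a density. So there is $c_0>0$ such that the first term on the right is at least $4c_0$ for all large $R$. Fix such an $R$ with $C_1R^{1-\alpha}(1+C_0)\le c_0$. Since $\mu(|g|)<\infty$, we can then fix $R_1$ so that the right side is at least $3c_0$.

The function $g'(\nabla^2f)g$ is bounded. Integrating \eqref{e:Tay} gives
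\[
\lambda(Q_\eta f-f-\eta\cA f)\ge\eta^2\big(\tfrac12c_0-C_f\|\lambda-\mu\|_\TV-C_f\eta\big),
\]
and the lemma follows. \qed

\subsection{Proof of Lemma \ref{l:xi}}

Write $\Lambda(F)=\frac12\int\nabla F\cdot\fm\dd y$. Approximating $\fm$ in $L^1$ by fields in $C_c^\infty$ and integrating by parts gives
\begin{equation}\label{e:weak}
\Lambda(F_n)\to0\quad\text{if }\sup_n\big(\|F_n\|_\infty+\Lip(F_n)\big)<\infty\text{ and }F_n\to0\text{ pointwise.}
\end{equation}
In particular, $s\mapsto\Lambda(P_sf)$ is continuous on $(0,\infty)$. By \eqref{e:M1}, $|\Lambda(P_sf)|\le C\psi(s)\|f\|_\infty$. So $\xi$ is a bounded linear functional on $C_b$.

Let $\eta_n\sim cn^{-a}$ with $0<a<1/2$, and let $f_n\in C_b$ be any sequence with $\|f_n\|_\infty\le1$. For $0<s<t_n$, define $k=k(n,s)$ by $t_n-s\in(t_{k-1},t_k]$.

{\bf Step 1: fixed lag.} We show that $Q_{k,n}f_n(y)-P_sf_n(y)\to0$ for fixed $s$ and $y$. Fix $\tau\in(0,s)$, and choose $l=l(n)$ with $\tau_n:=t_n-t_l\to\tau$. We have
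\[
Q_{l,n}-G_{\tau_n}=\sum_{j=l+1}^nQ_{l,j-1}(Q_{\eta_j}-G_{\eta_j})G_{t_n-t_j}.
\]
By \eqref{e:q}, $|(Q_{\eta_j}-G_{\eta_j})G_{t_n-t_j}f_n|\le C\eta_j(t_n-t_{j-1})^{-1/\alpha}|g|$. By \eqref{e:P1}, $\E|g(Y_j)|\le C(1+|y|)$ when $Y_k=y$. Therefore
\[
|Q_{k,n}f_n(y)-Q_{k,l}G_{\tau_n}f_n(y)|\le C(1+|y|)\tau_n^{1-1/\alpha}.
\]
Letting the mesh tend to zero gives the same bound for $|P_sf_n(y)-P_{s-\tau_n}G_{\tau_n}f_n(y)|$.

The functions $G_{\tau_n}f_n$ are uniformly bounded and uniformly Lipschitz. Both $\delta_yQ_{k,l}$ and $\delta_yP_{s-\tau_n}$ converge weakly to $\delta_yP_{s-\tau}$. Hence
\[
\limsup_n|Q_{k,n}f_n(y)-P_sf_n(y)|\le C(1+|y|)\tau^{1-1/\alpha}.
\]
Now let $\tau\to0$.

{\bf Step 2: summation over the lag.} By \eqref{e:split},
\[
\frac{(\mu Q_{0,n}-\mu)(f_n)}{\eta_n}=\int_0^{t_n}\frac{\eta_k}{\eta_n}\cdot\frac{(\mu Q_{\eta_k}-\mu)(Q_{k,n}f_n)}{\eta_k^2}\dd s .
\]
By \eqref{e:term}, the integrand is at most $C(\eta_k/\eta_n)\psi(s)$ in absolute value. As $u\to\infty$ we have $\eta(u)\sim c'u^{-a/(1-a)}$, and $a/(1-a)<1$. So the range $s>t_n/2$ contributes at most $Ct_n\psi(t_n/2)$, which tends to zero.

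On the range $s\le t_n/2$, the ratio $\eta_k/\eta_n$ is bounded, and it tends to one for fixed $s$. By \eqref{e:loc2}, Lemma \ref{l:grad}, Step 1 and \eqref{e:weak}, the integrand minus $\Lambda(P_sf_n)$ tends to zero for each $s>0$. Dominated convergence gives
\[
\eta_n^{-1}(\mu Q_{0,n}-\mu)(f_n)-\xi(f_n)\to0 .
\]
The sequence $f_n$ was arbitrary, so the convergence holds in the dual norm of $C_b$. Finite signed measures form a complete space under this norm. Hence $\xi$ is one of them, and the expansion holds.

{\bf Step 3: $\xi\ne0$.} Take $f$ from Lemma \ref{l:test} with $C_0=\mu(|g|)$. That lemma with $\lambda=\mu$, together with \eqref{e:loc2}, shows that $\Lambda(f)>0$. We have $\cA f\in C_b$ and $\int_0^TP_s\cA f\dd s=P_Tf-f$. The approximation of $\fm$ used for \eqref{e:weak} lets us exchange $\Lambda$ with this integral, since $\Lip(P_s\cA f)\le Cs^{-1/\alpha}$. Finally, $\Lip(P_Tf)\to0$ by Lemma \ref{l:grad}. Therefore
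\[
\xi(\cA f)=\lim_{T\to\infty}\Lambda(P_Tf-f)=-\Lambda(f)<0 .
\]
This completes the proof. \qed

\end{document}
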